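\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Exact Inference with Latent Kernels:\\ A Sharp Threshold from the Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent model, each of $n$ entities carries a hidden variable from an unknown domain, and the observed affinities depend on these variables. Suppose that every entity has mean affinity $p$ to its own cluster and $q<p$ to each of the other $k-1$ clusters. Many partitions may still fit the affinities equally well. We ask how much of this ambiguity is removed by the customary assumption that the clusters have equal size. For positive semidefinite homophily functions bounded by $B$, we find a sharp threshold. One polynomial-time algorithm achieves exact inference in all such models when $(p,q)$ is above the threshold of the stochastic block model and $(B-q)/(p-q)$ is below $\frac{k-1}{2k\log k}\log n$. No algorithm does so on the other side of either boundary. If the sizes are known only to within $n^\beta$, with $\beta<1/2$, the second boundary is multiplied by $1-2\beta$. The proof combines an anti-concentration inequality with a count of the partitions near a subspace, obtained from spectral sparsification.
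\end{abstract}

\section{Introduction}

Generative models make it possible to ask when the groups in a network can be recovered without a single error. For the stochastic block model (SBM) with $k$ clusters of size $m=n/k$ and edge probabilities $p>q$, the answer is known \cite{abh,mns,hwx}. To first order, the threshold is $m\,h(p,q)^2=\log n$, where
\[
h(p,q)^2:=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\]

Ke and Honorio \cite{kh} proposed a much larger class of \emph{latent models}. Each entity draws a hidden variable from a distribution attached to its cluster, and a homophily function $f$ of two hidden variables gives the mean affinity. They asked for exact inference without knowledge of the latent domain, under conditions on the within-cluster and between-cluster means $p$ and $q$ alone. They state that a semidefinite program (SDP) succeeds when $(p-q)^2/k^2=\Omega(\log n/n)$. This statement does not hold in general, even if each entity individually has means $p$ and $q$ (Section~\ref{sec:mle}). The obstacle is that the latent domain may contain other partitions that look as good as the true one, or better.

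Earlier work deals with such competitors in two ways. The first is to restrict the latent structure, for instance to an auxiliary variable with finitely many values \cite{en} or to a Euclidean geometry \cite{gmps,abd,asw}. Closest to us, Avrachenkov, Bobu and Dreveton \cite{abd} recover two equal clusters in dense geometric graphs on a torus, given $p$ and $q$. They require the eigenvalue that corresponds to $p-q$ to be simple, which excludes competitors with the same parameters. The second way is to give up uniqueness. Balcan, Blum and Vempala \cite{bbv} assume that each entity prefers its own cluster on average, and return a list containing an approximately correct partition.

In this paper we look at an assumption that \cite{kh} adopts only for convenience: all clusters have the same size. \emph{How much latent ambiguity does this assumption resolve?} A competing partition is a function of independent latent variables, so its class sizes fluctuate on the scale $\sqrt n$. The true sizes do not. Checking the sizes should therefore eliminate up to about $n^{(k-1)/2}$ competitors. We show that a positive semidefinite $f\le B$ produces at most about $k^{kr}$ competitors, where $r=(B-q)/(p-q)$, and that comparing these two numbers gives the exact threshold. We are not aware of earlier work on this question.

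\medskip\noindent\textbf{Summary of our contributions.}
\begin{itemize}
\item We give a polynomial-time algorithm that attains the SBM threshold, at every density and in an arbitrary domain, as long as $r$ is below $\frac{k-1}{2k\log k}\log n$ (Theorem~\ref{thm:main}). It needs no smoothness, dimension bound or eigenvalue separation.
\item We show that neither constant can be improved, even by an estimator that knows the model (Theorem~\ref{thm:lower}). Table~\ref{tab} lists special cases. Both theorems also cover sizes known to within $n^\beta$.
\item For arbitrary homophily functions, we show that the sizes still determine the truth if each entity prefers its own cluster by $C/\sqrt{\log n}$ (Claim~\ref{cl:margin}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}
\hline
Regime & Exact inference in every model of the class\\ \hline
$B=p$ (includes the SBM) & $m\,h(p,q)^2>\log n$\\ \hline
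$B=1$, $q$ bounded away from $1$ & $p-q>(1-q)\frac{2k\log k}{(k-1)\log n}$\\ \hline
$p=\frac{a\log n}{n}$, $q=\frac{b\log n}{n}$, $B=\frac{c\log^2 n}{n}$ & $\sqrt a-\sqrt b>\sqrt k$ \ and \ $c<\frac{(k-1)(a-b)}{2k\log k}$\\ \hline
\end{tabular}
\caption{First-order thresholds for homogeneous kernel models with equal cluster sizes.}
\label{tab}
\end{table}

\section{Preliminaries}

We begin with the model of \cite{kh}, allowing some slack in the sizes. Throughout, $k\ge2$ and $\beta\in[0,1/2)$ are fixed and $n=km\to\infty$. All other parts of the model may depend on $n$.

\begin{definition}[Latent model]
A labeling $z\in[k]^n$ is \emph{balanced} if each of its $k$ class sizes differs from $m$ by less than $n^\beta$. A \emph{latent model} consists of a measurable space $\cX$, a symmetric measurable $f:\cX^2\to[0,1]$, and distributions $P_1,\dots,P_k$ on $\cX$. Given a balanced true labeling $z^*$, the variables $x_i\sim P_{z_i^*}$ are drawn independently. Conditionally on them, the affinities $W_{ij}=W_{ji}\in[0,1]$, $i<j$, are independent. The law of $W_{ij}$ depends only on $\{x_i,x_j\}$ and has mean $f(x_i,x_j)$. We set $W_{ii}=0$.
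\end{definition}

The case $\beta=0$ is that of exactly equal sizes. An estimator achieves \emph{exact inference} if, for every balanced $z^*$, it recovers $z^*$ from $W$ up to renaming the labels, with probability $1-o(1)$.

\begin{definition}[Homogeneous kernel model]
Let $f_b(x):=\int f(x,y)P_b(dy)$, and let $0\le q<p\le B\le1$. A latent model is a \emph{homogeneous kernel model} with parameters $(p,q,B)$ if
\begin{itemize}
\item $f$ is a positive semidefinite kernel and $f(x,x)\le B$ for all $x$;
\item for all $a\ne b$, we have $f_a(x)=p+o(p-q)$ and $f_b(x)=q+o(p-q)$, uniformly over $P_a$-almost all $x$.
\end{itemize}
We define
\[
r:=\frac{B-q}{p-q},\qquad r^*:=\Big(\frac12-\beta\Big)\frac{k-1}{k\log k}\,\log n .
\]
\end{definition}

\noindent\textbf{Remark.} The functions $\exp(-\norm{x-y}^2)$ and $\exp(-\norm{x-y}_1)$ used in \cite{kh} are positive semidefinite. The SBM is a homogeneous kernel model with $r=1$. Further examples come from multiplying the SBM by a translation-invariant kernel on a torus or hypercube, with hidden uniform positions. One can think of $r$ as the number of sub-clusters that fit inside a cluster.

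\medskip\noindent\textbf{Remark.} Some condition on individual entities is unavoidable. If $P_1$ and $P_2$ share an atom of constant mass, then entities of different clusters land on it and can be exchanged, whatever the values of $p$ and $q$.

\subsection{Notations}

Logarithms are natural, and ``with high probability'' means with probability $1-o(1)$. Statements involving $n$ are for large $n$. We write $\norm\cdot$ for the Euclidean or spectral norm and $\norm\cdot_F$ for the Frobenius norm. For $T\subseteq[n]$, $A_T$ is the principal submatrix of $A$ on $T$. The true clusters are $S_1,\dots,S_k$. For a labeling $z$, the vector $z^{(a)}$ is the indicator of class $a$, and $Z$ is the matrix with columns $z^{(1)},\dots,z^{(k)}$. The Hamming distance is $d(\cdot,\cdot)$.

\subsection{Anti-Concentration and Counting Inequalities}

We use two inequalities that do not refer to the model. All proofs are in the appendix. The first says that a labeling which mixes several groups is unlikely to have prescribed class sizes.

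\begin{lemma}[Anti-concentration of sizes]\label{lem:anti}
Consider independent $[k]$-valued random variables, divided into $k$ groups and identically distributed within each group. Let $N_{ab}$ count the variables in group $a$ with value $b$. Let $\Gamma$ be a bipartite graph between groups and values, with $c$ components and no isolated vertex. For $\ell,\Delta\ge1$ and intervals $I_1,\dots,I_k$ of length $\Delta$,
\[
\Pb\Big\{N_{ab}\ge\ell\ \ \forall (a,b)\in\Gamma,\quad \sum_aN_{ab}\in I_b\ \ \forall b\Big\}\le C_k\big(\Delta/\sqrt\ell\big)^{k-c}.
\]
\end{lemma}

A subspace of dimension $d$ contains at most $2^d$ sign vectors, because it has $d$ determining coordinates \cite{odl}. The second inequality is a robust form of this observation that keeps the base of the exponential.

\begin{lemma}[Labelings near subspaces]\label{lem:sub}
Let $U_1,\dots,U_c$ partition a finite set, let $J_1,\dots,J_c$ partition $[k]$, and let $V_j\subseteq\R^{U_j}$ be a subspace of dimension $d_j$. Let $\cZ$ be a nonempty finite multiset of labelings that map each $U_j$ into $J_j$ and satisfy
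\[
\sum_j\sum_{a\in J_j}\operatorname{dist}(z^{(a)},V_j)^2\le\zeta .
\]
For every $\xi>0$, some Hamming ball of radius $C_\xi\zeta$ contains at least a fraction
$\frac12\prod_j|J_j|^{-\lceil(1+\xi)(d_j+1)\rceil}$ of $\cZ$. Here $C_\xi$ depends only on $\xi$.
\end{lemma}

\section{Polynomial-Time Regime with a Balance Test}

This section gives the algorithm and the conditions under which it succeeds. It works with
\begin{equation}\label{eq:A}
A_{ij}:=\frac{W_{ij}-q}{m(p-q)}\quad(i\ne j),\qquad A_{ii}:=0,
\end{equation}
which is scaled so that $AZ^*\approx Z^*$.

\medskip\noindent\textbf{Overview of the proof.} We do not optimize an objective, since the truth need not be a good cut. We first generate the labelings that fit the affinities, which we call candidates. We then count them, separately for each way in which they can mix the true clusters. Finally we hold out a few entities, whose labels under a candidate are conditionally independent, and apply Lemma~\ref{lem:anti} to show that no false candidate is balanced.

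\subsection{Generating the Candidates}

\begin{definition}[Candidates]
Let $A$ be a symmetric matrix indexed by a subset of $[n]$. A labeling $z$ of this subset is \emph{$\kappa$-stable} if
\[
(Az^{(z_i)})_i\ge(Az^{(b)})_i+\kappa\qquad\text{for all $i$ and all }b\ne z_i .
\]
It is a \emph{$(\kappa,\eta)$-candidate} if also $\norm{AZ-Z}_F\le\eta\sqrt n$. An \emph{$(R,\nu)$-factorization} of $A$ is a pair of matrices $G,H$, all of whose rows have squared norm at most $R/n$, such that $\norm{A-GH^\top}\le\nu$.
\end{definition}

From now on $\kappa\in(0,1]$ and $\eta\in(0,\infty]$ are constants, $\nu:=\kappa/(8\sqrt k)$, and $2\le R=O(\log n)$. A factorization passes to principal submatrices. It can be found from the SDP
\begin{equation}\label{eq:sdp}
Y=\begin{pmatrix}Y_1&M\\M^\top&Y_2\end{pmatrix}\succeq0,\qquad Y_{ii}\le R/n\ \ \forall i,\qquad\norm{A-M}\le\nu .
\end{equation}
In our applications an $(R/2,\nu/2)$-factorization exists, so an approximate solver suffices.

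\begin{lemma}[Random descent]\label{lem:list}
There are a constant $C=C(k,\kappa)$ and a randomized polynomial-time procedure with the following property. Given $A$, an $(R,\nu)$-factorization, a labeling $y$ and $t\in(0,1]$, it outputs each $(\kappa/2)$-stable $z$ with $d(y,z)\le tn$ with probability at least $1/L(t)$, where
\[
L(t):=R^C\exp(Ct^{1/3}R).
\]
In particular, there are at most $L(t)$ such $z$. Moreover, two $(\kappa/2)$-stable labelings at distance at most $\nu^2n/R^2$ are equal.
\end{lemma}

The procedure is a multiscale version of guessing the labels of a random sample, as in \cite{bbv}. Counting solutions through the probability of producing them follows \cite{ks}. We need two features of the bound: $L(1)$ is polynomial in $n$, and $L(t)$ is an arbitrarily small power of $n$ when $t$ is small.

\medskip\noindent\textbf{Algorithm 1.} The input is $A,\kappa,\eta,R$.
\begin{enumerate}
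\item Compute an $(R,\nu)$-factorization from \eqref{eq:sdp}.
\item Run the procedure of Lemma~\ref{lem:list} independently $\lceil L(1)\log n\rceil$ times, with $t=1$ and any $y$.
\item Return any output that is a balanced $(\kappa,\eta)$-candidate.
\end{enumerate}

\subsection{Uniqueness of the Balanced Candidate}

A candidate that mixes only two true clusters can be exactly balanced with probability about $n^{-1/2}$, far more than $n^{-(k-1)/2}$ when $k>2$. A bound on the total number of candidates is therefore not enough. Put $\theta:=\log^{-3}n$, and let $\Pi$ be a partition of $[k]$. A labeling $z$ of $T\subseteq[n]$ \emph{follows} $\Pi$ if $z_i$ and $z_i^*$ lie in the same part of $\Pi$ for all but at most $k^2\theta n$ entities $i\in T$. Define
\[
\cZ(T,\Pi):=\{\text{$(\kappa/2,2\eta)$-candidates of $A_T$ that follow $\Pi$}\}.
\]

\begin{lemma}[Sharp count]\label{lem:count}
Suppose that $r+1\le\log n$ and that there is a matrix $K$ with
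\begin{equation}\label{eq:K}
K\succeq0,\qquad K_{ii}\le(r+1)/m\ \ \forall i,\qquad\norm{A-K}=o(1).
\end{equation}
For every $\delta>0$ there is $\eta=\eta(k,\kappa,\delta)>0$ such that, for all $T$ and $\Pi$,
\[
|\cZ(T,\Pi)|\le n^\delta\prod_{J\in\Pi}|J|^{|J|r}.
\]
\end{lemma}

The next lemma applies to every latent model.

\begin{lemma}[Balance test]\label{lem:test}
Let $A$ have zero diagonal, and let its other entries be the images of those of $W$ under a deterministic affine map. Suppose that for some constants $C_0,\delta>0$, with high probability:
\begin{enumerate}
\item[(i)] $A$ has an $(R/2,\nu/2)$-factorization;
\item[(ii)] $\max_{i,j}|A_{ij}|$ and $\max_i\sum_jA_{ij}^2$ are at most $C_0/\log n$;
\item[(iii)] $z^*$ is a $(\kappa,\eta)$-candidate;
\item[(iv)] $|\cZ(T,\Pi)|\le n^{(1/2-\beta-\delta)(k-|\Pi|)}$ for all $T$ and all $\Pi$ with fewer than $k$ parts.
\end{enumerate}
Then with high probability $z^*$ is the only balanced $(\kappa,\eta)$-candidate up to renaming, and Algorithm~1 returns it.
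\end{lemma}

\subsection{Statistical Conditions of Efficient Inference}

It remains to verify these hypotheses in the model.

\begin{lemma}\label{lem:stat}
For every $\epsilon>0$ there is $\kappa\in(0,1]$ with the following property. Consider a homogeneous kernel model with $m\,h(p,q)^2\ge(1+\epsilon)\log n$, and any constant $\eta>0$. With high probability, the matrix \eqref{eq:A} satisfies \eqref{eq:K} for some $K$, and satisfies (ii) and (iii) of Lemma~\ref{lem:test}.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. In every homogeneous kernel model with
\[
m\,h(p,q)^2\ge(1+\epsilon)\log n\qquad\text{and}\qquad r\le(1-\epsilon)r^*,
\]
Algorithm~1 achieves exact inference in polynomial time. It is run with the matrix \eqref{eq:A}, with $R=2k\log n$, and with constants $\kappa,\eta$ that depend only on $k,\beta,\epsilon$.
\end{theorem}

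\noindent\textbf{Remark.} The algorithm uses $p$ and $q$, but not $\cX$, $f$, $B$ or the $P_a$. The exponent of its running time depends on $k$ and $\epsilon$ and is large. We do not propose it as a practical method.

\section{Additional Analysis}

We now show that Theorem~\ref{thm:main} is sharp, explain why the estimators of \cite{kh} do not attain it, and relax the assumptions on $f$.

\subsection{Impossible Regime}

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$, and let $0\le q<p\le B\le1$ satisfy
\[
\text{(a)}\quad r\ge(1+\epsilon)r^*\qquad\text{or}\qquad\text{(b)}\quad m\,h(p,q)^2\le(1-\epsilon)\log n .
\]
Then there is a homogeneous kernel model with parameters $(p,q,B)$ in which no estimator achieves exact inference, even if it knows the model. In case (a), every estimator has success probability $n^{-\Omega(1)}$ for some balanced $z^*$.
\end{theorem}

Part (b) is the SBM bound of \cite{mns}. In the model for part (a), each cluster consists of a little over $r^*$ sub-clusters, and nothing but their sizes indicates which belong together. Inference then becomes a planted number partitioning problem. The transition at $r^*$ is analogous to the appearance of perfect partitions of random integers \cite{bcp}. The theorem concerns the class as a whole, and particular models can be easier.

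\subsection{Maximum Likelihood and Its SDP Relaxation}\label{sec:mle}

The maximum likelihood estimator of \cite{kh} maximizes $\langle W,ZZ^\top\rangle$ over labelings with equal class sizes. Their SDP maximizes $\langle W,Y\rangle$ over a convex set containing all such $ZZ^\top$.

\begin{claim}\label{cl:mle}
There is a homogeneous kernel model with $k=2$, $\beta=0$, $f(x,y)=\exp(-\norm{x-y}^2)$ on $\R^2$, and $(p,q,B)=(5/8,5/16,1)$, in which $Z^*Z^{*\top}$ is, with high probability, optimal for neither problem.
\end{claim}

This model meets the hypotheses of Theorem~1 and Claim~2 of \cite{kh}. Their proofs center $W_{ij}$ at its unconditional mean while conditioning on all the latent variables, which is not valid when $f(x_i,x_j)$ is random. Our Theorem~\ref{thm:main} covers the model, since $r=11/5$.

\subsection{General Homophily Functions}

The balance test needs neither homogeneity nor positive semidefiniteness. Say that a latent model has \emph{margin} $\gamma$ if $f_a(x)\ge f_b(x)+\gamma$ for all $a\ne b$ and $P_a$-almost all $x$. This is the population form of the average attraction property of \cite{bbv}.

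\begin{claim}\label{cl:margin}
There is $C_1=C_1(k,\beta)$ such that exact inference is possible in polynomial time, from $W$, $k$ and $\beta$ alone, in each of the following classes:
\begin{enumerate}
\item[(a)] all latent models with margin $C_1/\sqrt{\log n}$;
\item[(b)] all latent models with positive semidefinite $f$ and margin $C_1/\log n$.
\end{enumerate}
\end{claim}

Part (a) covers every fixed model with a positive margin. For $p>q$ this includes the models of \cite{abd}, with no condition on their eigenvalues. The order in part (b) is optimal, by Theorem~\ref{thm:lower}(a) with $q=0$ and $B=1$. We do not determine the sharp constants for these two larger classes.

\appendix

\section{Proofs of the Anti-Concentration and Counting Inequalities}

We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables: $\Pb\{X\ge u\}\le2^{-u}$ when $u\ge6\E X$, and $\Pb\{X\le\E X/2\}\le e^{-\E X/8}$.

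\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Since $\Delta\ge1$, terms exponentially small in $\ell$ can be absorbed into the claimed bound. If $\E N_{ab}<\ell/6$ for some $(a,b)\in\Gamma$, the event has probability at most $2^{-\ell}$. So assume $\E N_{ab}\ge\ell/6$ on $\Gamma$.

Join two values if they have a common neighbor in $\Gamma$. This graph on $[k]$ has $c$ components, so it has a spanning forest with $k-c$ edges. For each forest edge $e=\{b,b'\}$, fix a common neighbor $a(e)$. Let $n_a$ be the size of group $a$.

We generate a variable of group $a$ as a mixture. For each $e=\{b,b'\}$ with $a(e)=a$, with probability $\ell/(6kn_a)$ the variable \emph{uses} $e$, meaning that it is uniform on $\{b,b'\}$. Otherwise it is drawn from a residual law. This is possible because the mass taken from a value $b$ adjacent to $a$ is at most $(k-1)\ell/(12kn_a)\le\E N_{ab}/n_a$.

The number $n_e$ of variables that use $e$ is binomial with mean $\ell/(6k)$. Hence all $n_e$ are at least $\ell/(12k)$, except with probability $k\exp(-\ell/(48k))$. Condition on which variables use which edges, and on the values of the remaining variables. The vector $(\sum_aN_{ab})_b$ is then a constant plus
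\[
\sum_{e=\{b,b'\}}X_e(\mathbf 1_b-\mathbf 1_{b'}),\qquad X_e\sim\operatorname{Bin}(n_e,1/2)\text{ independent},
\]
where $\mathbf 1_b$ is the $b$-th unit vector. Deleting $e$ splits its tree in two. The sum of the coordinates on the side of $b$ equals $X_e$ plus a constant. The event therefore confines each $X_e$ to a fixed interval of length at most $k\Delta$. Every atom of $X_e$ has mass at most $n_e^{-1/2}$, so the conditional probability is at most $\big((k\Delta+1)\sqrt{12k/\ell}\big)^{k-c}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
We use \cite[Theorem~3.1]{bss}, applied to the rows of an orthonormal basis. It states that for every $\xi>0$ there is $\Lambda=\Lambda(\xi)\ge1$ with the following property. For every $d$-dimensional subspace of $\R^U$ there are weights $w_i\ge0$, at most $\lceil(1+\xi)d\rceil$ of them nonzero, such that on the subspace
\[
\norm v^2\le\norm v_w^2:=\sum_iw_iv_i^2\le\Lambda\norm v^2 .
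\]

For $z\in\cZ$, write $Z=\bar Z+D$. Here, for $a\in J_j$, column $a$ of $\bar Z$ is the projection of $z^{(a)}$ onto $V_j$, extended by zero. Thus $\norm D_F^2\le\zeta$. Define a vector $u\ge0$ by letting $u_i^2$ be the average over $\cZ$ of $\sum_aD_{ia}^2$. Then $\norm u^2\le\zeta$.

On each $U_j$, choose weights for the span of $V_j$ and the restriction of $u$ to $U_j$. For a matrix, put $\norm D_w^2:=\sum_{i,a}w_iD_{ia}^2$. The average of $\norm D_w^2$ over $\cZ$ is $\norm u_w^2\le\Lambda\zeta$. So at least half of $\cZ$ satisfies $\norm D_w^2\le2\Lambda\zeta$.

Group these labelings by their values on the support of $w$. There are at most $\prod_j|J_j|^{\lceil(1+\xi)(d_j+1)\rceil}$ groups. If $z,z'$ are in the same group, then $\norm{Z-Z'}_w=0$, and therefore
\[
\norm{\bar Z-\bar Z'}_F\le\norm{\bar Z-\bar Z'}_w=\norm{D-D'}_w\le2\sqrt{2\Lambda\zeta}.
\]
It follows that $\norm{Z-Z'}_F\le2\sqrt{2\Lambda\zeta}+2\sqrt\zeta\le5\sqrt{\Lambda\zeta}$, so $d(z,z')\le13\Lambda\zeta$. The largest group gives the result, with $C_\xi=13\Lambda$.
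\end{proof}

\section{Proofs for the Polynomial-Time Regime}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
The procedure runs rounds with $s=tn,tn/2,tn/4,\dots$ and stops when $s<1$. In each round it draws vectors $w_1,\dots,w_k$ as described below. It then replaces all labels simultaneously by
\[
y_i\leftarrow\arg\max_a\,(Ay^{(a)}+w_a)_i .
\]
Fix a $(\kappa/2)$-stable target $z$, and suppose that $d(y,z)\le s$ at the start of a round. The vector $u_a:=z^{(a)}-y^{(a)}$ has entries in $\{0,\pm1\}$, at most $s$ of them nonzero. Call the round \emph{good} if
\begin{equation}\label{eq:good}
\norm{w_a-GH^\top u_a}\le\nu\sqrt s\qquad\text{for all }a .
\end{equation}
In a good round, each error vector $Ay^{(a)}+w_a-Az^{(a)}$ has norm at most $2\nu\sqrt s$. Their squared norms sum to at most $4k\nu^2s=\kappa^2s/16$. By stability, an entity whose new label differs from $z_i$ contributes at least $\kappa^2/8$ to this sum. So a good round ends with $d(y,z)\le s/2$, and the output is $z$ if all rounds are good.

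Put $\tau:=s/n$, and note that $\norm G_F^2\le R$. We treat each $a$ independently and drop the subscript.

\emph{Case $\tau\le\nu^2/R^2$.} Take $w=0$. The round is good, because
\[
\norm{GH^\top u}\le\sqrt R\cdot s\sqrt{R/n}=R\sqrt\tau\sqrt s\le\nu\sqrt s .
\]
These rounds leave a stable $y$ unchanged, which proves the last assertion of the lemma.

\emph{Case $\tau>\nu^2/R^2$.} We combine Maurey's sampling argument with the Gaussian shift formula. Let $\rho:=R/(n\sqrt\tau)$, which is at most $1$ for large $n$. Draw a set $Q$ containing each index independently with probability $\rho$. Draw a vector $\hat u$ supported on $Q$, whose coordinates there are independently $0,1,-1$ with probabilities proportional to $1,\tau,\tau$. Draw a standard Gaussian vector $g$, and set
\[
w:=G\big(H^\top\hat u/\rho+\alpha g\big),\qquad\alpha^2:=\nu^2s/(2R).
\]

Let $u_Q$ agree with $u$ on $Q$ and vanish elsewhere. Then $\E\norm{H^\top(u-u_Q/\rho)}^2\le sR/(n\rho)=s\sqrt\tau$. By Markov's inequality, with probability at least $1/4$,
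\[
|Q|\le4\rho n,\qquad|\operatorname{supp}u_Q|\le4\rho s,\qquad\norm{H^\top(u-u_Q/\rho)}^2\le4s\sqrt\tau .
\]
Given such a $Q$, and using $\rho s=R\sqrt\tau$, we have $\hat u=u_Q$ with probability at least
\[
\tau^{4\rho s}(1+2\tau)^{-4\rho n}\ge\exp\big(-4R\sqrt\tau\,(2+\log(1/\tau))\big).
\]
On this event $w-GH^\top u=\alpha G(g-g_0)$, where $g_0:=H^\top(u-u_Q/\rho)/\alpha$ satisfies $\norm{g_0}^2\le8R\sqrt\tau/\nu^2$. The symmetric set $\mathcal C:=\{x:\alpha\norm{Gx}\le\nu\sqrt s\}$ has Gaussian measure at least $1/2$, by Markov's inequality. Hence
\[
\Pb\{g-g_0\in\mathcal C\}=e^{-\norm{g_0}^2/2}\,\E\big[\cosh\langle g,g_0\rangle\,\mathbf 1\{g\in\mathcal C\}\big]\ge\tfrac12\exp(-4R\sqrt\tau/\nu^2).
\]
Altogether, \eqref{eq:good} holds with probability at least $8^{-k}\exp(-C'R\tau^{1/3})$, where $C'=C'(k,\kappa)$.

At most $1+\log_2(R^2/\nu^2)$ rounds fall in the second case, and their values of $\tau^{1/3}$ sum to $O(t^{1/3})$. Multiplying the conditional probabilities gives $1/L(t)$. Distinct outputs are disjoint events, which gives the count.
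\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Take $R=2k\log n$. By \eqref{eq:K}, $G=H=K^{1/2}$ is an $(R/2,\nu/2)$-factorization of $A$, so Lemma~\ref{lem:list} applies to $A_T$. We may assume that $\cZ(T,\Pi)$ is nonempty.

For $J\in\Pi$, let $T_J:=\{i\in T:z_i^*\in J\}$. Given $z\in\cZ(T,\Pi)$, form $\tilde z$ by resetting its at most $k^2\theta n$ exceptional labels to their true values. Then $\tilde z$ maps $T_J$ into $J$. Since $|K_{ij}|\le(r+1)/m$, every entry of $K_T(Z-\tilde Z)$ is $O(\theta\log n)=o(1)$. Also $\norm{Z-\tilde Z}_F$ and $\norm{(A_T-K_T)Z}_F$ are $o(\sqrt n)$. Thus
\begin{equation}\label{eq:near}
\norm{K_T\tilde Z-\tilde Z}_F\le3\eta\sqrt n .
\end{equation}

Fix $\xi\in(0,1/2)$. Let $V_J$ be spanned by the eigenvectors of $K_{T_J}$ with eigenvalue at least $1-\xi$. Because $K\succeq0$,
\[
d_J:=\dim V_J\le\frac{\operatorname{tr}K_{T_J}}{1-\xi}\le\frac{|J|(m+n^\beta)(r+1)}{(1-\xi)m}=\frac{|J|r}{1-\xi}+O(1).
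\]
Consequently $\lceil(1+\xi)(d_J+1)\rceil\le|J|r+4\xi|J|\log n+O(1)$.

For $a\in J$, the vector $\tilde z^{(a)}$ is supported on $T_J$, and its distance from $V_J$ is at most $\norm{K_{T_J}\tilde z^{(a)}-\tilde z^{(a)}}/\xi$. By \eqref{eq:near}, Lemma~\ref{lem:sub} applies to the multiset of the $\tilde z$, with $\zeta=9\eta^2n/\xi^2$. Consider the ball that it provides. The labelings $z$ whose $\tilde z$ lies in this ball are within distance $tn$ of its center, where $t:=10C_\xi\eta^2/\xi^2$. By Lemma~\ref{lem:list} there are at most $L(t)$ of them. Therefore
\[
|\cZ(T,\Pi)|\le n^{4\xi k\log k+2kCt^{1/3}+o(1)}\prod_{J\in\Pi}|J|^{|J|r}.
\]
Choose $\xi$, and then $\eta$, so that $t\le1$ and $4\xi k\log k+2kCt^{1/3}<\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
In this proof a candidate means a $(\kappa,\eta)$-candidate of $A$. Let $\pi:=1/\log n$. Let $T$ contain each entity with probability $1-\pi$, independently of everything else. Holding out entities to gain independence is a standard device, used for example in \cite{mns}. Here it appears only in the analysis.

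\emph{Step 1: every candidate is determined by its restriction to $T$.} Fix $A$ satisfying (i)--(iv). By Lemma~\ref{lem:list} it has at most $L(1)=n^{O(1)}$ candidates. For a candidate $z$, an entity $i\in[n]$ and a label $a$, let
\[
X_{ia}:=\sum_{j\in T}A_{ij}z_j^{(a)}-(1-\pi)(Az^{(a)})_i .
\]
Put $M:=C_0/\log n$. By (ii), $X_{ia}$ is a sum of independent centered terms bounded by $M$, with total variance at most $\pi M$. Bennett's bound gives $\E e^{\pm\lambda X_{ia}}\le\exp(\pi e^{\lambda M}/M)$ for $\lambda>0$. Take $e^{\lambda M}=1/\pi$ and $\tau:=\min\{\kappa/8,\eta/(2\sqrt k)\}$. Then
\[
\Pb\{|X_{ia}|>\tau\}\le2\exp\big((1-\tau\log\log n)/M\big)=n^{-\omega(1)}.
\]
So with high probability $|X_{ia}|\le\tau$ for all $z,i,a$. Since $(1-\pi)\kappa-2\tau\ge\kappa/2$ and $\eta+\pi+\tau\sqrt k\le2\eta$, every candidate $z$ then has the following properties.
\begin{enumerate}
\item[(P1)] The restriction $z|_T$ is a $(\kappa/2,2\eta)$-candidate of $A_T$.
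\item[(P2)] For $i\notin T$, the label $z_i$ is the unique maximizer of $a\mapsto\sum_{j\in T}A_{ij}z_j^{(a)}$.
\end{enumerate}
By the Chernoff bound and a union bound, with high probability every candidate also satisfies:
\begin{enumerate}
\item[(P3)] Each set $S_a\cap z^{-1}(b)$ of size at least $\theta n$ has at least $\ell:=\pi\theta n/2$ elements outside $T$.
\end{enumerate}

\emph{Step 2: a false balanced candidate mixes clusters.} Let $z$ be a balanced candidate. Let $\Gamma$ join true label $a$ to candidate label $b$ when $|S_a\cap z^{-1}(b)|\ge\theta n$. This bipartite graph has no isolated vertex, and its non-edges account for at most $k^2\theta n$ entities. All classes of $z$ and $z^*$ have size $m+o(n)$, so each component has equally many vertices on its two sides.

Rename the labels of $z$ so that the two sides of each component are the same subset of $[k]$. These subsets form a partition $\Pi$, and $z$ follows $\Pi$. If $\Pi$ has $k$ parts, then $d(z,z^*)\le k^2\theta n\le\nu^2n/R^2$, and $z=z^*$ by (iii) and Lemma~\ref{lem:list}. So a false balanced candidate has $|\Pi|<k$. By (P1), $z|_T\in\cZ(T,\Pi)$.

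\emph{Step 3: the union bound.} We now return to the joint law of $T$ and the model, without conditioning on the events above. Fix one of the at most $2^{k^2}$ graphs $\Gamma$ from Step~2 with $|\Pi|<k$. Condition on $T$, on $(x_j)_{j\in T}$ and on $W_T$. This determines $\cZ(T,\Pi)$. The rows $(W_{ij})_{j\in T}$, for $i\notin T$, are conditionally independent, and identically distributed within each true cluster.

For $\omega\in\cZ(T,\Pi)$, give each $i\notin T$ the smallest label maximizing $\sum_{j\in T}A_{ij}\omega_j^{(a)}$. Let $N_{ab}$ count the entities of $S_a\setminus T$ that receive label $b$. Call $\omega$ \emph{bad} if $N_{ab}\ge\ell$ for all $(a,b)\in\Gamma$ and this extension of $\omega$ is balanced. Balance confines each $\sum_aN_{ab}$ to an interval of length $2n^\beta$ determined by $\omega$. Since $\ell=n^{1-o(1)}$, Lemma~\ref{lem:anti} shows that $\omega$ is bad with conditional probability at most
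\[
n^{-(1/2-\beta)(k-|\Pi|)+o(1)}.
\]
Hence the probability that $\cZ(T,\Pi)$ obeys the bound in (iv) and contains a bad element is at most $n^{-\delta+o(1)}$.

By Step~2, (P2) and (P3), the restriction of a false balanced candidate is bad for some $\Gamma$. So with high probability there is no such candidate. Finally, by (i), (iii) and Lemma~\ref{lem:list}, Algorithm~1 generates $z^*$ with probability at least $1-1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Write $\gamma:=p-q$, $v:=\min\{p,1-q\}\ge\gamma$, $h:=h(p,q)$ and $F_{ij}:=f(x_i,x_j)$. From the definition of $h$,
\begin{equation}\label{eq:h}
\frac{\gamma^2}4\Big(\frac1p+\frac1{1-q}\Big)\le h^2\le\frac{2\gamma^2}v .
\end{equation}
As $mh^2\ge\log n$, this gives
\begin{equation}\label{eq:snr}
m\gamma\ge\tfrac12\log n,\qquad nv\ge\log n,\qquad\frac{nv}{(m\gamma)^2}\le\frac{2k}{\log n}.
\end{equation}
Given $x_i$ alone, the pairs $(F_{ij},W_{ij})$, $j\ne i$, are independent. Both coordinates have conditional mean $p+o(\gamma)$ if $z_i^*=z_j^*$, and $q+o(\gamma)$ otherwise.

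\emph{Condition (ii).} Given $x_i$, the variables $(W_{ij}-q)^2$ and $F_{ij}(1-F_{ij})$ lie in $[0,1]$ and have mean $O(v)$. By the Chernoff bound and $nv\ge\log n$, with high probability their sums over $j\ne i$ are $O(nv)$ for every $i$. Together with \eqref{eq:snr}, this proves (ii).

\emph{Condition \eqref{eq:K}.} We use the following bound \cite[Corollary~3.12 and Remark~3.13]{bvh}. Let $N$ be a symmetric $n\times n$ matrix with independent centered entries in $[-1,1]$, whose variances sum to at most $\sigma^2$ in each row. Then $\Pb\{\norm N\ge C\sigma+u\}\le ne^{-u^2/C}$ for $u\ge0$, with $C$ universal. We apply it to the off-diagonal part of $W-F$, given all latent variables. The conditional variance of $W_{ij}$ is at most $F_{ij}(1-F_{ij})$, so $\sigma^2=O(nv)$. With high probability,
\begin{equation}\label{eq:noise}
\Big\lVert A-\frac{F-q\mathbf 1\mathbf 1^\top}{m\gamma}\Big\rVert=O\Big(\frac{\sqrt{nv}}{m\gamma}\Big)=o(1).
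\end{equation}

Let $\mu:=\frac1k\sum_bf_b$ be the mean embedding of $P:=\frac1k\sum_bP_b$ in the reproducing kernel Hilbert space of $f$. Put $\bar p:=q+\gamma/k$. Homogeneity gives $\mu(x_i)=\bar p+o(\gamma)$ almost surely, and $\norm\mu^2=\int\mu\,dP=\bar p+o(\gamma)$. Since $\bar p\ge\gamma/k$, we get $\mu(x_i)\mu(x_j)/\norm\mu^2=\bar p+o(\gamma)$. Define
\[
K_{ij}:=\frac1{m\gamma}\Big(F_{ij}-\frac{\mu(x_i)\mu(x_j)}{\norm\mu^2}+\frac\gamma k\Big)=\frac{F_{ij}-q}{m\gamma}+o(1/m).
\]
The first two terms in the parentheses form the Gram matrix of the feature vectors projected onto $\mu^\perp$. Hence $K\succeq0$. The last expression gives $K_{ii}\le(r+1)/m$ and, with \eqref{eq:noise}, $\norm{A-K}=o(1)$.

\emph{Condition (iii).} Given $x_i$, the entry $(AZ^*-Z^*)_{ia}$ has mean $o(1)$ and variance $O(nv/(m\gamma)^2)=o(1)$. By Markov's inequality, $\norm{AZ^*-Z^*}_F\le\eta\sqrt n$ with high probability.

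It remains to prove stability. Fix $\delta\in(0,1/4)$, and put $p':=p-\delta\gamma$ and $q':=q+\delta\gamma$. The function $h(\cdot,\cdot)$ is a metric whose square is convex in each argument. So $h(p,p')$ and $h(q,q')$ are at most $\sqrt\delta\,h$, and $h':=h(p',q')\ge(1-2\sqrt\delta)h$. Let
\[
t:=\frac12\log\frac{p'(1-q')}{q'(1-p')}\le\frac\gamma2\Big(\frac1{q'}+\frac1{1-p'}\Big).
\]
Since $q'\ge\delta p$ and $1-p'\ge\delta(1-q)$, \eqref{eq:h} gives $t\gamma\le2h^2/\delta$. Define
\[
\psi_1:=tq+\log(1-p'+p'e^{-t}),\qquad\psi_2:=-tq+\log(1-q'+q'e^t).
\]
Direct calculation gives $\psi_1+\psi_2=2\log(1-h'^2/2)\le-h'^2$. By Jensen's inequality, $\psi_1\ge-t\gamma$ and $\psi_2\ge0$. Hence $|\psi_1|,|\psi_2|\le t\gamma$.

Fix $i\in S_a$ and $b\ne a$, and condition on $x_i$. The mean of $W_{ij}$ is at least $p'$ for $j\in S_a\setminus\{i\}$, and at most $q'$ for $j\in S_b$. By convexity of the exponential on $[0,1]$, we have $\E e^{-t(W_{ij}-q)}\le e^{\psi_1}$ in the first case and $\E e^{t(W_{ij}-q)}\le e^{\psi_2}$ in the second. Therefore
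\begin{align*}
\Pb\big\{(Az^{*(a)}-Az^{*(b)})_i<\kappa\big\}
&\le\exp\big(t\kappa m\gamma+(|S_a|-1)\psi_1+|S_b|\psi_2\big)\\
&\le\exp\big(-mh'^2+t\gamma(\kappa m+2n^\beta+1)\big)\\
&\le\exp\big(-mh^2\,[(1-2\sqrt\delta)^2-2\kappa/\delta-o(1)]\big).
\end{align*}
Choose $\delta$, and then $\kappa$, depending only on $\epsilon$, so that this is at most $n^{-1-\epsilon/2}$. A union bound over $i$ and $b$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $r+1\le r^*+1\le\log n$. Take $\kappa$ from Lemma~\ref{lem:stat}, put $\delta:=\epsilon(1/2-\beta)/2$, and take $\eta$ from Lemma~\ref{lem:count}. By Lemma~\ref{lem:stat}, conditions \eqref{eq:K}, (ii) and (iii) hold with high probability. Condition (i) follows with $G=H=K^{1/2}$.

The function $j\log j/(j-1)$ increases for $j>1$, so $j\log j\le(j-1)\frac{k\log k}{k-1}$ for $1\le j\le k$. Summing over the parts of $\Pi$,
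\[
r\sum_{J\in\Pi}|J|\log|J|\le(1-\epsilon)r^*\frac{k\log k}{k-1}(k-|\Pi|)=\big(\tfrac12-\beta-2\delta\big)(k-|\Pi|)\log n .
\]
With Lemma~\ref{lem:count}, this proves (iv). Lemma~\ref{lem:test} now gives exact inference. The running time is polynomial because $L(1)=n^{O(1)}$.
\end{proof}

\section{Proofs for Additional Analysis}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Let $\ell:=\lceil(1+\epsilon/2)r^*\rceil$, so that $\ell\le r$ for large $n$. Take Bernoulli affinities with
\[
\cX=[k\ell],\qquad f(x,y)=q+\ell(p-q)\mathbf 1\{x=y\}.
\]
This kernel is positive semidefinite and bounded by $B$. Let $\Sigma$ be the set of maps $\sigma:\cX\to[k]$ whose fibers all have size $\ell$. For $\sigma\in\Sigma$, let $P_a$ be uniform on $\sigma^{-1}(a)$. The resulting model is homogeneous, with means exactly $p$ and $q$. By symmetry, the law of $W$ given $z^*$ does not depend on $\sigma$. Suppose that an estimator succeeds under this law with probability at least $\varrho$ for every balanced $z^*$.

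Consider an auxiliary experiment in which $x_1,\dots,x_n$ are independent and uniform on $\cX$, and $W$ is generated from them. Write $\sigma(X):=(\sigma(x_i))_i$. Conditionally on $\sigma(X)=z^*$, the matrix $W$ has the law above. By Stirling's formula, each balanced vector of class sizes has probability $\Omega(n^{-(k-1)/2})$, and there are $\Omega(n^{\beta(k-1)})$ such vectors. So for each $\sigma$, the estimator returns $\sigma(X)$ up to renaming with probability at least
\[
c\varrho\,n^{-(k-1)(1/2-\beta)},
\]
where $c>0$ is a constant.

If every point of $\cX$ is sampled, this can happen for at most $k!$ maps $\sigma$ at once. Some point is missed with probability at most $k\ell e^{-m/\ell}$. Averaging over $\sigma$ gives
\[
c\varrho\,n^{-(k-1)(1/2-\beta)}\le\frac{k!}{|\Sigma|}+k\ell e^{-m/\ell}.
\]
Finally, $|\Sigma|\ge k^{k\ell}/(k\ell+1)^k\ge n^{(1+\epsilon/2)(k-1)(1/2-\beta)-o(1)}$. Hence $\varrho\le n^{-\epsilon(k-1)(1/2-\beta)/2+o(1)}$.
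\end{proof}

\begin{proof}[Proof of part (b)]
Take the SBM with exactly equal sizes. Its kernel is positive semidefinite and bounded by $p\le B$. An estimator for $k$ clusters gives one for two clusters of size $m$, since the other clusters can be simulated. By \cite[Theorem~2.5]{mns}, exact inference of two such clusters is possible if and only if $\Pb\{D\le0\}=o(1/m)$, where $D$ is the difference of independent $\operatorname{Bin}(m,p)$ and $\operatorname{Bin}(m,q)$ variables.

Put $\alpha:=1-h(p,q)^2/2$. Then $\alpha\to1$ and $\alpha^{2m}\ge n^{-1+\epsilon-o(1)}$. If $q=0$ or $p=1$, then $\Pb\{D\le0\}=\alpha^{2m}$, and we are done. Otherwise let $t:=\frac12\log\frac{p(1-q)}{q(1-p)}$ and $\tau:=\sqrt{pq}/\alpha$. Changing the success probability of all $2m$ trials to $\tau$ gives
\[
\Pb\{D\le0\}=\alpha^{2m}\,\E_\tau\big[e^{tD}\mathbf 1\{D\le0\}\big].
\]
Under the new law $D$ is symmetric. Using $t\le2\sinh(t/2)$,
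\[
\operatorname{Var}_\tau(tD)=2mt^2\tau(1-\tau)\le2m(1-\alpha^2)/\alpha^2=O(\log n).
\]
By Chebyshev's inequality, the expectation is at least $\frac38e^{-O(\sqrt{\log n})}$. Thus $\Pb\{D\le0\}\ge n^{-1+\epsilon-o(1)}$, which is not $o(1/m)$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:mle}}

\begin{proof}
Use the four points $(\sigma\sqrt{\log2},\tau\sqrt{\log4})$ with $\sigma,\tau\in\{0,1\}$. On them, $f=2^{-|\sigma-\sigma'|}4^{-|\tau-\tau'|}$. Let $P_1$ and $P_2$ be uniform on the points with $\sigma=0$ and $\sigma=1$ respectively, and let the affinities be Bernoulli. The model is homogeneous with $p=5/8$ and $q=5/16$.

By the law of large numbers, with high probability $\langle W,Z^*Z^{*\top}\rangle=(5/8+o(1))n^2/2$. Splitting the entities by $\tau$ instead gives classes of size $n/2+o(n)$ and objective value $(3/4+o(1))n^2/2$. Moving $o(n)$ entities makes the sizes equal and changes the value by $o(n^2)$. The resulting cluster matrix is feasible for both problems and has a larger value than the truth.
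\end{proof}

\subsection{Proof of Claim~\ref{cl:margin}}

\begin{proof}
Let $\gamma$ be the stated margin. Run Algorithm~1 with $A=W/(m\gamma)$, $\kappa=1/2$ and $\eta=\infty$. We check the hypotheses of Lemma~\ref{lem:test}. Condition (ii) is immediate, since $\gamma=n^{-o(1)}$. For $i\in S_a$ and $b\ne a$, the difference $(Az^{*(a)}-Az^{*(b)})_i$ has mean at least $1-o(1)$ given $x_i$. By Hoeffding's inequality, it falls below $1/2$ with probability $e^{-\Omega(m\gamma^2)}$. This gives (iii).

For (i) in case (a), let $K$ be the spectral truncation of $A$ to eigenvalues of absolute value above $\nu/2$. Put $G:=|K|^{1/2}$ and $H:=|K|^{1/2}\operatorname{sgn}(K)$. Then $GH^\top=K$, $\norm{A-K}\le\nu/2$, and
\[
GG^\top=HH^\top=|K|\preceq2A^2/\nu .
\]
Since $(A^2)_{ii}\le k^2/(\gamma^2n)$, condition (i) holds with $R=4k^2/(\nu\gamma^2)$.

In case (b), let $K:=F/(m\gamma)\succeq0$, where $F_{ij}=f(x_i,x_j)$. The bound of \cite{bvh} gives $\norm{A-K}=O(\sqrt n/(m\gamma))=o(1)$ with high probability. So (i) holds with $G=H=K^{1/2}$ and $R=2k/\gamma$.

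In both cases $R/\log n$ is a constant that tends to $0$ as $C_1$ grows. For large $C_1$, Lemma~\ref{lem:list} therefore gives $|\cZ(T,\Pi)|\le L(1)\le n^{(1/2-\beta)/2}$. This proves (iv) with $\delta=(1/2-\beta)/2$.
\end{proof}

\end{document}
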